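\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tr}{\tilde\rho}

\title{Optimal Dynamic Contracts for a Nearly Risk-Neutral Principal-Agent Hierarchy: The State Dimension Can Double with Every Tier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miller and Yang showed that one state variable suffices to contract optimally with a chain of $N$ agents who are risk-neutral over payments. We show that arbitrarily little risk aversion can raise this number to $2^N-1$. In our model the agents work in turn on a Brownian output, effort costs are quadratic with a coefficient that varies by period, subcontracts are hidden, and the cost of each payment is smooth and close to linear. We solve this nested problem exactly for every $N$ and write the unique optimal contract with $2^N-1$ state variables. We then prove that this number is minimal, provided that the payment costs satisfy an explicit curvature condition, the effort coefficient takes sufficiently many values, and the output price is small. For payment costs analytic in a strip, only a discrete set of prices is excluded. Under these conditions, the best contract that sorts the histories at a review date into $n$ classes loses an amount of exact order $n^{-2/(2^N-1)}$.
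\end{abstract}

\section{Introduction}

In a principal-agent problem, one party pays another for work that she cannot see. She observes a noisy output and must tie the payment to it, so that the desired effort is in the agent's own interest. When the work goes on over time, the payment may depend on the whole history of output.

Such problems are tractable because a single number, the agent's \emph{continuation value}, typically summarizes the history \cite{SS,Sannikov,CPT}. The design of a contract then becomes a low-dimensional dynamic program. It is natural to ask whether this remains true in a hierarchy
\[P_0\rightarrow P_1\rightarrow\cdots\rightarrow P_k\rightarrow P_{k+1}\rightarrow\cdots\rightarrow P_N,\]
where each player privately writes the contract of the next one.

Miller and Yang \cite{MY} gave a positive answer when Players $1,\dots,N$ are risk-neutral over payments. Player 0 then needs one state variable, whatever the value of $N$. They point out that their reduction depends on risk neutrality. Sung \cite{Sung} studies two tiers with exponential utilities, for which wealth effects are absent, as in \cite{HM}. Hubert \cite{Hubert} allows general utilities and volatility control. Under structural hypotheses on the dynamics of the managers' reports, she also obtains a state space whose dimension is independent of the size of the hierarchy below the top managers. On the other hand, the maximum principle for multi-level Stackelberg games adds adjoint variables at every level \cite{LiYu,KangShi}. This does not show that such variables are needed for contracting, and in the risk-neutral case they are not. We know of no earlier lower bound on the state dimension of a contracting hierarchy that grows with its depth.

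In this paper, we keep the form of the preferences in \cite{MY} and let the cost $g_k(R_{k+1})$ that Player $k$ bears for paying his subordinate be slightly nonlinear. The main idea is to describe each sub-hierarchy by the payment $\rho_k$ that induces a given law of output. These payments obey the recursion
\[\rho_k=w_k+e_k+g_k(\rho_{k+1})+D\rho_{k+1}\big[g_k'(\rho_{k+1})\big],\]
where $w_k$ is a reservation utility, $e_k$ accounts for Player $k$'s own effort, and $D$ is a derivative with respect to the law. The last term vanishes under risk neutrality. Otherwise, it calls for a derivative of every state variable of the tier below.

The first contribution of this work is an exact solution of the nested problem. We show that the recursion preserves convexity relative to entropy. Hence first-order conditions describe global optima at every tier, against all admissible path-dependent efforts and subcontracts. The optimal contract is unique and can be run with $2^N-1$ state variables.

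Secondly, we prove that none of these variables can be removed, under the nondegeneracy conditions of Theorem \ref{thm:lower}. In particular, one continuation value per agent is not enough once $N\geq2$.

The final contribution is to express this dimension in terms of profit, with no regularity assumption on the way a contract stores information. Under the same conditions, a contract needs $\frac12(2^N-1)\log_2(1/\delta)+O(1)$ bits of memory at the review date in order to come within $\delta$ of the optimal value.

Our technology differs from that of \cite{MY}. The players work in turn rather than simultaneously, and their effort costs are quadratic and vary over time. These features do not raise the dimension by themselves: with risk-neutral managers, one state variable again suffices (Remark \ref{rem:merge}). We do not treat simultaneous effort or large departures from risk neutrality.

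We use several known ideas. Quadratic effort cost is treated as a cost of choosing a measure in \cite{CWZ,Hebert}. For a single agent, the implementing contract is identified with the derivative of such a cost in \cite{GRS}. Multipliers serve as state variables in \cite{MM}. Our minimality proof follows the pattern of controllability and observability \cite{Kalman}, and $n^{-2/d}$ is the classical rate of quadratic quantization in dimension $d$ \cite{GL}.

Section \ref{sec:setting} contains the model and the main results. Section \ref{sec:contract} solves the nested problem, and Section \ref{sec:state} puts the solution in recursive form. Section \ref{sec:min} proves the rank condition behind minimality. Section \ref{sec:memory} computes the cost of limited memory, and Section \ref{sec:ex} gives an example.

\section{Problem Formulation}\label{sec:setting}

\subsection{Mathematical Setup}

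Let $X$ be the canonical process on $C([0,T])$ and $P$ the Wiener measure. Fix dates $0=t_0<\dots<t_M=T$, and let $\F_j$ be generated by $X$ up to $t_j$. We call $(t_{j-1},t_j]$ period $j$. Fix also integers
\[0=M_{N+1}<M_N\leq\dots\leq M_1=M_0=M.\]
Player $k$ works in the periods $I_k:=\{j: M_{k+1}<j\leq M_k\}$. Thus Player $N$ works first, and each manager takes over from his subordinate. A manager with $I_k=\emptyset$ is a pure intermediary. The cumulative output of Player $k$ and those below him is $X(\cdot\wedge t_{M_k})$, and his payment may depend on its entire path.

The admissible payments and laws of output are
\begin{align*}
\mathcal R_k&:=\{R \text{ $\F_{M_k}$-measurable}:\ \E^Pe^{\lambda|R|}<\infty\text{ for all }\lambda>0\},\\
\mathcal Q_k&:=\{Q\sim P\text{ a probability on }\F_{M_k}:\ \log(dQ/dP)\in\mathcal R_k\}.
\end{align*}
We use the weak formulation. Each $Q\in\mathcal Q_k$ corresponds to an adapted effort $A$ such that $dX=A\,dt+dB$, where $B$ is a $Q$-Brownian motion. All bounded efforts are included. In period $j$, effort costs $\frac12\alpha_jA^2$ per unit of time, where $\alpha_j>0$.

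For $f\in\mathcal R_0$, let $Q_f$ have density proportional to $e^f$, and set
\[f_j:=\log\E^P[e^f\mid\F_j],\qquad \ell_j:=f_j-f_{j-1},\qquad e_k:=\sum_{j\in I_k}\alpha_j\ell_j .\]
These belong to $\mathcal R_0$ by Jensen's inequality. The entropy formula for drifts \cite{Follmer} gives $\frac12\E^Q\int_{t_{j-1}}^{t_j}A^2dt=\E^Q\ell_j$ for $Q=Q_f$. Hence the expected effort cost of Player $k$ is $\E^Qe_k$. The utilities are as follows:
\begin{itemize}
\item Player $N$ has $J^N:=\E^Q[R_N-e_N]$.
\item For $1\leq k<N$, Player $k$ has $J^k:=\E^Q[R_k-g_k(R_{k+1})-e_k]$.
\item Player 0 sells the output at a price $\theta>0$ and has $J^0:=\E^Q[\theta X_T-g_0(R_1)]$.
\end{itemize}
In the notation of \cite{MY}, $g_k=-q^k$. Risk aversion corresponds to convex $g_k$, although we do not need convexity. Throughout, $\gamma_k:=g_k'-1$ is smooth and bounded, with bounded derivatives of all orders. We measure the distance from risk neutrality by
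\[\varepsilon:=\max_{0\leq k<N}\ \max_{0\leq p\leq N+3}\ \sup_{\R}|\gamma_k^{(p)}|.\]
Slopes close to other positive constants reduce to this case by rescaling the utilities.

\subsection{Economic Problem}

Let $w_k$ be the reservation utility of Player $k\geq1$, and put $w_0:=0$. We define the sets $\mathcal P_k$ of \emph{feasible plans} from the bottom up. An \emph{option} of Player $N$ is a law $Q\in\mathcal Q_N$. For $1\le k<N$, an option of Player $k$ is a tuple $(R_{k+1},\dots,R_N,Q)$ with $Q\in\mathcal Q_k$ that belongs to $\mathcal P_{k+1}$ once $Q$ is restricted to $\F_{M_{k+1}}$. The set $\mathcal P_k$ consists of a payment $R_k\in\mathcal R_k$ together with an option such that
\begin{itemize}
\item given $R_k$, the option maximizes $J^k$ among all options (incentive compatibility), and
\item $J^k\geq w_k$ (individual rationality).
\end{itemize}
A manager may therefore change his own effort and his subcontract at the same time, anticipating the response of everyone below him. The value of Player 0 is $V:=\sup_{\mathcal P_1}J^0$.

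\begin{definition}
A payment $R_1$ has \emph{memory $n$ at date $t_m$} if $R_1=\Lambda_Z$, where $Z\in\{1,\dots,n\}$ is $\F_m$-measurable and $\Lambda_1,\dots,\Lambda_n$ are measurable functions of the increments of $X$ after $t_m$. We let $V_{m,n}$ be the supremum of $J^0$ over the plans in $\mathcal P_1$ for which $R_1$ has this property.
\end{definition}

The subcontracts are not restricted in this definition.

\subsection{Main Result}

Put $d:=2^N-1$.

\begin{theorem}\label{thm:upper}
There is $\varepsilon_0>0$, depending only on $N$, $M$ and $\alpha_1,\dots,\alpha_M$, such that the following hold whenever $\varepsilon\leq\varepsilon_0$ and $\theta>0$.
\begin{enumerate}
\item There is a unique optimal plan $(R_1^*,\dots,R_N^*,Q^*)$.
\item There are $\F_m$-measurable states $S_m\in\R^d$, $0\le m\le M$, such that $S_0=0$ and $S_{m+1}$ is a function of $S_m$ and $X_{t_{m+1}}-X_{t_m}$. The payments $R_k^*$ and the conditional law of future increments depend on the history up to $t_m$ only through $S_m$. The payments are Lipschitz in $S_m$, uniformly in the future increments.
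\item There is $C<\infty$ such that $V-V_{m,n}\leq Cn^{-2/d}$ for all $m$ and $n$.
\end{enumerate}
\end{theorem}

Let $r_N:=w_N$ and $r_k:=w_k+g_k(r_{k+1})$. These are the payments that would be made if no effort were required. Consider the following conditions.
\begin{itemize}
\item[(A)] At the point $r_{k+1}$, we have $g_k''\neq0$ for $0\leq k<N$, and $g_k'g_k'''\neq(g_k'')^2$ for $1\leq k<N$.
\item[(B)] The review date satisfies $m<M_N$. The list $\alpha_1,\dots,\alpha_m$ contains at least $2^N-1$ distinct values, and the list $\alpha_{m+1},\dots,\alpha_{M_N}$ contains at least $2^N$ distinct values.
\end{itemize}

\begin{theorem}\label{thm:lower}
Suppose that $\varepsilon\leq\varepsilon_0$ and that (A) and (B) hold. Then the following hold for all sufficiently small $\theta>0$.
\begin{enumerate}
\item There is $c>0$ such that $V-V_{m,n}\geq cn^{-2/d}$ for all $n$.
\item Suppose that $R_1^*=\Lambda(S')$, where $S'\in\R^{d'}$ is $\F_m$-measurable and $\Lambda$ is a locally Lipschitz map from $\R^{d'}$ to the $L^2(P)$ functions of the increments after $t_m$. Then $d'\geq2^N-1$.
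\end{enumerate}
If each $g_k'$ extends to a bounded holomorphic function on a strip around $\R$, then both statements hold for all $\theta>0$ outside a set that has finitely many points in each bounded interval.
\end{theorem}

The constants $c$ and $C$ in these statements depend on all the data except $n$. Condition (A) is compatible with arbitrarily small $\varepsilon$.

\section{Contract for the Hierarchy}\label{sec:contract}

In this section and the next, $C$ denotes constants that depend only on $N$, $M$ and $\alpha$. We decrease $\varepsilon_0\leq1/2$ finitely many times, in a way that depends on the same data.

\subsection{The Contract}

Write $E_j$ for conditional expectation given $\F_j$ under $Q_f$. For bounded $h$, write $DF(f)[h]:=\frac{d}{d\tau}F(f+\tau h)|_{\tau=0}$. For bounded $b=b(f)$, we have
\begin{equation}\label{eq:rules}
D\ell_j[h]=(E_j-E_{j-1})h,\qquad D(E_jb)[h]=E_j(Db[h])+E_j(bh)-E_jb\,E_jh .
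\end{equation}
Define $\rho_N(f):=w_N+e_N$ and, for $k=N-1,\dots,0$,
\begin{equation}\label{eq:rho}
\rho_k(f):=w_k+e_k+g_k(\rho_{k+1}(f))+D\rho_{k+1}(f)\big[g_k'(\rho_{k+1}(f))\big].
\end{equation}
Lemma \ref{lem:structure} below shows that the derivatives exist and that $\rho_k(f)\in\mathcal R_0$. By induction, $\rho_k(f)$ is $\F_{M_k}$-measurable and depends only on the restriction of $Q_f$ to $\F_{M_k}$. We therefore also write $\rho_k(Q)$. In particular, $D\rho_k[1]=0$.

We will also need the same recursion restarted at a date $t_m$. Let $\varphi\in\mathcal R_0$ be a function of the increments after $t_m$, and form $\ell_j$, $e_k$ and $E_j$ from $\varphi$. Then $\ell_j=0$ for $j\leq m$. With $d_k:=2^{N-k}$, define $\tr_k(\cdot,\varphi)$ on $\R^{d_k}$ by $\tr_N(s,\varphi):=w_N+s+e_N$ and
\begin{equation}\label{eq:restart}
\tr_k((s,\dot s),\varphi):=w_k+e_k+g_k(\tr_{k+1})+\dot s\cdot\nabla_s\tr_{k+1}+D\tr_{k+1}\big[g_k'(\tr_{k+1})\big].
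\end{equation}
Here $s,\dot s\in\R^{d_{k+1}}$, the function $\tr_{k+1}$ is evaluated at $(s,\varphi)$, and $D$ acts on $\varphi$. We regard every $\tr_k$ as a function of the first $d_k$ coordinates of one vector $s\in\R^{2^N}$. For $m=0$ and $s=0$, we recover $\rho_k$.

Call a coordinate $s_i$ \emph{minor} if $i\notin\{1,2,4,\dots\}$. A \emph{small expression} is built from minor coordinates and the functions $\gamma_l^{(p)}(\tr_{l+1})$ by finitely many sums, products, real multiples and applications of the $E_j$. A \emph{small operator} is a linear combination of compositions of the $E_j$ and of multiplications by small expressions, with at least one such multiplication in each composition. Put
\[T_k:=\sum_{m<j\leq M_k}\alpha_j(E_j-E_{j-1}).\]

\begin{lemma}\label{lem:structure}
The map $(s,v)\mapsto\tr_k(s,\varphi+v)-\tr_k(0,\varphi)$ is smooth from $\R^{d_k}\times L^\infty$ to $L^\infty$. Furthermore:
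\begin{enumerate}
\item For $k<N$, we have $\tr_k=w_k+s_{d_k}+e_k+g_k(\tr_{k+1})+u_k$, where $u_k$ is a small expression that does not depend on $s_{d_k}$.
\item $D\tr_k=T_k+K_k$, where $K_k$ is a small operator.
\item Each $\partial\tr_k/\partial s_i$ is a constant plus a small expression.
\end{enumerate}
These expressions involve $\gamma_l^{(p)}$ only for $p\leq N$. Their lengths and coefficients are bounded by $C$.
\end{lemma}

\begin{proof}
Replacing $\varphi$ by $\varphi+v$ adds $\log E_je^v$ to $\varphi_j$, and it replaces $E_jb$ by $E_j(be^v)/E_je^v$. These maps are smooth on $L^\infty$. So is $v\mapsto g_l^{(p)}(\rho+v)-g_l^{(p)}(\rho)$, for any random variable $\rho$ and any $p\geq0$. Smoothness at level $k$ therefore follows from the first claim at that level.

For $k=N$, the assertions hold with $K_N=0$. Suppose that they hold for all indices greater than $k$. Since $D\tr_{k+1}[1]=0$ and $\partial\tr_{k+1}/\partial s_{d_{k+1}}=1$, the first claim holds with
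\[u_k=\sum_{i<d_{k+1}}s_{d_{k+1}+i}\frac{\partial\tr_{k+1}}{\partial s_i}+(T_{k+1}+K_{k+1})\gamma_k(\tr_{k+1}).\]
For $l\geq k$, the $\varphi$-derivative of $\gamma_l^{(p)}(\tr_{l+1})$ is $\gamma_l^{(p+1)}(\tr_{l+1})(T_{l+1}+K_{l+1})$, which is a small operator. Its $s_i$-derivative is a small expression. By \eqref{eq:rules} and the product rule, it follows that $Du_k$ is a small operator and that $\partial u_k/\partial s_i$ is a constant plus a small expression. Differentiating the first claim and using $g_k'=1+\gamma_k$ gives the other two. Each level raises the largest order $p$ by at most one, and this order is $1$ in $K_{N-1}$.
\end{proof}

Suppose that the minor coordinates are at most $\eta\leq1$ in absolute value. Since the $E_j$ are contractions, we obtain
\begin{equation}\label{eq:small}
\|u_k\|_\infty+\|K_k\|_{L^\infty\to L^\infty}+\|K_k\|_{L^2(Q_\varphi)\to L^2(Q_\varphi)}\leq C(\varepsilon+\eta)
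\end{equation}
for \emph{every} $\varphi$. Both $T_k$ and $K_k$ annihilate constants. On the quotient space $L^\infty/\R$, the operator $T_0=T_1$ has the inverse $\sum_{j>m}\alpha_j^{-1}(E_j-E_{j-1})$. Hence, when $\varepsilon+\eta$ is small,
\begin{equation}\label{eq:inverse}
\|(D\tr_k)^{-1}\|_{L^\infty/\R\to L^\infty/\R}\leq C\qquad(k=0,1).
\end{equation}

\subsection{Preservation of Convexity}

Let $\Ent(Q'|Q):=\E^{Q'}\log(dQ'/dQ)$, $\kappa_1:=\frac12\min_j\alpha_j$ and $\kappa_2:=2\max_j\alpha_j$. Define
\[\mathcal C_k(Q):=\E^Q\rho_k(Q)-w_k .\]
This will turn out to be the cost to Player $k$ of producing the law $Q$.

\begin{lemma}\label{lem:convex}
For $k<N$, we have $\mathcal C_k(Q)=\E^Q[e_k+g_k(\rho_{k+1}(Q))]$. For every $k$ and every bounded $h$ with $\E^Qh=0$,
\begin{equation}\label{eq:first}
\frac{d}{d\tau}\mathcal C_k((1+\tau h)Q)\Big|_{\tau=0}=\E^Q[h\rho_k(Q)].
\end{equation}
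For all $Q,Q'\in\mathcal Q_k$,
\begin{equation}\label{eq:bregman}
\kappa_1\Ent(Q'|Q)\leq\E^{Q'}[\rho_k(Q')-\rho_k(Q)]\leq\kappa_2\Ent(Q'|Q).
\end{equation}
\end{lemma}

\begin{proof}
By the definition of $\mathcal C_k$, identity \eqref{eq:first} is equivalent to $\E^QD\rho_k[h]=0$. This holds for $k=N$ by \eqref{eq:rules}. Suppose that it holds at level $k+1$ for every $Q\in\mathcal Q_0$. For bounded and centered $h,h'$, equality of the mixed derivatives of $\mathcal C_{k+1}((1+\tau h+\tau'h')Q)$ gives
\[\E^Q\big[h'\,D\rho_{k+1}[h]\big]=\E^Q\big[h\,D\rho_{k+1}[h']\big].\]
Adding constants to $h$ or $h'$ changes neither side, so we may take $h'=g_k'(\rho_{k+1})$. The last term of \eqref{eq:rho} has mean zero, which proves the formula for $\mathcal C_k$. Differentiating that formula, and using $\E^QDe_k[h]=0$, we obtain
\[\E^Q\big[h\,(e_k+g_k(\rho_{k+1}))+h'\,D\rho_{k+1}[h]\big]=\E^Q[h\rho_k].\]
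This proves \eqref{eq:first} by induction.

Now let $Q,Q'\in\mathcal Q_k$ have densities $L,L'$, and let $Q_\tau\in\mathcal Q_k$ have density $L_\tau:=(1-\tau)L+\tau L'$. For $0<\tau<1$, the function $h_\tau:=(L'-L)/L_\tau$ is bounded, $\F_{M_k}$-measurable and centered under $Q_\tau$. Thus $\psi(\tau):=\mathcal C_k(Q_\tau)$ satisfies
\[\psi'(\tau)=\E^P[(L'-L)\rho_k(Q_\tau)],\qquad \psi''(\tau)=\E^{Q_\tau}[h_\tau(T_k+K_k)h_\tau].\]
By orthogonality of martingale differences and \eqref{eq:small},
\[\kappa_1\E^{Q_\tau}h_\tau^2\leq\psi''(\tau)\leq\kappa_2\E^{Q_\tau}h_\tau^2 .\]
As $\tau$ tends to $0$ or $1$, the $\ell_j$ and all small expressions converge almost surely to their values at the endpoint, by conditional dominated convergence. Also, $|\rho_k(Q_\tau)|$ is bounded by a constant multiple of $1+\sum_j(|(\log L)_j|+|(\log L')_j|)$. Hence $\psi$ and the formula for $\psi'$ are continuous on $[0,1]$. The middle term of \eqref{eq:bregman} equals $\psi(1)-\psi(0)-\psi'(0)$. Taylor's formula completes the proof, because
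\[\int_0^1(1-\tau)\,\E^P\frac{(L'-L)^2}{L_\tau}\,d\tau=\Ent(Q'|Q).\qedhere\]
\end{proof}

\begin{proposition}\label{prop:feasible}
For $1\leq k\leq N$, the plans in $\mathcal P_k$ are exactly those with $Q\in\mathcal Q_k$, $R_l=\rho_l(Q)$ for $l>k$, and $R_k=\rho_k(Q)+c$ for a constant $c\geq0$.
\end{proposition}

\begin{proof}
We use downward induction. If $k<N$, the options of Player $k$ are described by a law $Q\in\mathcal Q_k$ and the nonnegative constant in $R_{k+1}$. He strictly prefers to set this constant to zero, since $g_k$ is strictly increasing. In this case, and also when $k=N$, his utility is
\[\E^QR_k-\mathcal C_k(Q)=w_k+\E^Q[R_k-\rho_k(Q)].\]
If $Q$ maximizes it, then \eqref{eq:first} shows that $R_k-\rho_k(Q)$ is a constant $c$. Conversely, if $R_k=\rho_k(Q)+c$, then $Q$ is the unique maximizer by \eqref{eq:bregman}. The maximum is $w_k+c$, so individual rationality means $c\geq0$.
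\end{proof}

\subsection{Optimality for the Principal}

\begin{lemma}\label{lem:solve}
Let $k\in\{0,1\}$ and $\xi\in\mathcal R_0$. There is a unique $Q\in\mathcal Q_0$ such that $\rho_k(Q)-\xi$ is constant.
\end{lemma}

\begin{proof}
For uniqueness, add \eqref{eq:bregman} to the same inequality with $Q$ and $Q'$ exchanged.

For existence, we first drop the last term of \eqref{eq:rho}. Let $\bar\rho_N:=\rho_N$ and $\bar\rho_l:=w_l+e_l+g_l(\bar\rho_{l+1})$. Start from $Y=\xi+c$ and do the following for $l=k,\dots,N$:
\begin{itemize}
\item For $j\in I_l$ in decreasing order, compute $Y':=\alpha_j\log\E^P[e^{Y/\alpha_j}\mid\F_{j-1}]$, record $\ell_j:=(Y-Y')/\alpha_j$, and replace $Y$ by $Y'$.
\item Then, if $l<N$, replace $Y$ by $g_l^{-1}(Y-w_l)$.
\end{itemize}
Each step preserves $\mathcal R_0$, and the procedure ends with a number. Raising $c$ by $\delta>0$ raises this number by an amount between $(1+\varepsilon)^{-N}\delta$ and $(1-\varepsilon)^{-N}\delta$. We can therefore choose $c$ so that it equals $w_N$. Since $\E^P[e^{\ell_j}\mid\F_{j-1}]=1$, the function $\bar f:=\sum_j\ell_j$ then satisfies $\bar\rho_k(\bar f)=\xi+c$.

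Next, observe that
\begin{equation}\label{eq:compare}
\rho_l-\bar\rho_l=u_l+(\rho_{l+1}-\bar\rho_{l+1})\int_0^1g_l'\big(\tau\rho_{l+1}+(1-\tau)\bar\rho_{l+1}\big)d\tau .
\end{equation}
Hence $\beta:=\xi+c-\rho_k(\bar f)$ satisfies $\|\beta\|_\infty\leq C\varepsilon$. In $L^\infty/\R$, consider the differential equation
\begin{equation}\label{eq:ode}
v'(\tau)=\big(D\rho_k(\bar f+v(\tau))\big)^{-1}\beta,\qquad v(0)=0 .
\end{equation}
Its right-hand side is smooth and, by \eqref{eq:inverse}, bounded. The solution thus exists on $[0,1]$. Modulo constants, the derivative of $\rho_k(\bar f+v(\tau))$ is $\beta$. Hence $f=\bar f+v(1)$ gives the required law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}, part 1]
Choose $Q^*$ and a constant $V^*$ such that $\rho_0(Q^*)=\theta X_T-V^*$. By Proposition \ref{prop:feasible}, a feasible plan has $R_1=\rho_1(Q)+c$, and Player 0 strictly prefers $c=0$. In that case, Lemma \ref{lem:convex} gives
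\[J^0=\E^Q[\theta X_T-\rho_0(Q)]=V^*-\E^Q[\rho_0(Q)-\rho_0(Q^*)].\]
By \eqref{eq:bregman}, we have $V=V^*$, and the unique optimal plan is given by $Q^*$ and $R_k^*=\rho_k(Q^*)$.
\end{proof}

The proof also shows that a plan with $R_1=\rho_1(Q)$ satisfies
\begin{equation}\label{eq:loss}
\kappa_1\Ent(Q|Q^*)\leq V-J^0\leq\kappa_2\Ent(Q|Q^*).
\end{equation}

\section{Recursive Form of the Contract}\label{sec:state}

\subsection{Regularity}

Let $y_j:=\theta(X_{t_j}-X_{t_{j-1}})$ be the revenue in period $j$. Under $P$, these are independent centered Gaussian variables with variances $\theta^2(t_j-t_{j-1})$. Suppose that $f$ is a Borel function of $y\in\R^M$ with at most linear growth. Then $f_j$ and $E_j$ are given by integrals over $y_{j+1},\dots,y_M$. The recursions \eqref{eq:rho} and \eqref{eq:restart} make sense at every point of $\R^M$, and Lemma \ref{lem:structure} and \eqref{eq:inverse} hold with the supremum norm. All of this remains true for $\theta=0$, when the integrals become evaluations at zero.

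Let $[f]$ be the sum of the supremum norms of the derivatives of $f$ of orders one to three. Let $\B$ be the Banach algebra of bounded $C^3$ functions with $[f]<\infty$.

\begin{lemma}\label{lem:reg}
For each $\theta>0$, we have $Q^*=Q_{f^\theta}$ for a function $f^\theta\in C^3(\R^M)$ such that
\begin{equation}\label{eq:opt}
\rho_0(f^\theta)(y)=y_1+\dots+y_M-V\qquad\text{for all }y\in\R^M .
\end{equation}
Moreover, $[f^\theta]+\sum_k[\rho_k(f^\theta)]\leq C$, and $D\rho_0(f^\theta)$ is invertible on $\B/\R$.
\end{lemma}

\begin{proof}
For $i\leq j$, we have
\[\partial_if_j=E_j\partial_if,\qquad \partial_iE_jb=E_j\partial_ib+E_j(b\,\partial_if)-E_jb\,E_j\partial_if .\]
By iterating these formulas, a bound on $[f]$ gives bounds on $[f_j]$ and on the norm of $E_j$ on $\B$. These bounds are independent of the variances. Apply the construction in Lemma \ref{lem:solve} with $k=0$ and $\xi=\sum_jy_j$. It yields $[\bar f]\leq C_1$, where $C_1$ depends only on $N$, $M$ and $\alpha$.

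Suppose that $[f]\leq C_1+1$. Downward induction in Lemma \ref{lem:structure} shows that $[\rho_k(f)]\leq C$ and that every small expression occurring there has $\B$-norm at most $C\varepsilon$. This uses the derivatives of $\gamma_l$ up to order $N+3$. Hence $K_0$ has norm at most $C\varepsilon$ on $\B$, and \eqref{eq:inverse} holds on $\B/\R$. By \eqref{eq:compare}, we also have $\|\beta\|_\B\leq C\varepsilon$. The maps in the first paragraph of the proof of Lemma \ref{lem:structure} are smooth on $\B$ in this situation. We may thus solve \eqref{eq:ode} in $\B/\R$. Its speed in the unit ball is at most $C\varepsilon$, so it stays in that ball up to time $1$. Set $f^\theta:=\bar f+v(1)$.
\end{proof}

\subsection{The State Variables}

Fix $m$ and write $y=(x,z)$, where $x=(y_1,\dots,y_m)$ is the past and $z$ is the future. Let $\bar e_k:=\sum_{j\in I_k,\,j\leq m}\alpha_j\ell_j$, and let $\mathbf e$ denote the last basis vector of the space at hand. Define functions $s^k(f)$ of $x$, with values in $\R^{d_k}$, by
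\begin{equation}\label{eq:state}
s^N(f):=\bar e_N,\qquad s^k(f):=\Big(s^{k+1}(f),\ Ds^{k+1}(f)\big[g_k'(\rho_{k+1}(f))\big]\Big)+\bar e_k\,\mathbf e .
\end{equation}
Then
\begin{equation}\label{eq:factor}
\rho_k(f)(x,\cdot)=\tr_k\big(s^k(f)(x),\,f(x,\cdot)\big).
\end{equation}
This is clear for $k=N$. If it holds at level $k+1$ for all $f$, differentiate it in the direction $g_k'(\rho_{k+1}(f))$ and compare \eqref{eq:rho} with \eqref{eq:restart}. Since the last coordinate enters $\tr_k$ additively, we obtain \eqref{eq:factor} at level $k$.

\begin{definition}
The \emph{state} $S_m=S_m(x)$ consists of the first $d=2^N-1$ coordinates of $s^0(f^\theta)(x)$.
\end{definition}

\begin{proof}[Proof of Theorem \ref{thm:upper}, part 2]
Clearly $S_0=0$. In \eqref{eq:state}, we may replace $g_k'$ by $\gamma_k$. By induction, each coordinate of $s^0(f)$ is then a small expression for the recursion \eqref{eq:rho}, plus $\bar e_l$ if its index is $d_l$. Thus the minor coordinates are at most $C\varepsilon$, and $S_m$ grows at most linearly in $x$.

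Take two histories $x,x'$. Let $s,s'$ be the corresponding values of $s^0(f^\theta)$, and put $\varphi:=f^\theta(x,\cdot)$ and $\varphi':=f^\theta(x',\cdot)$. The difference $\varphi-\varphi'$ is bounded. By \eqref{eq:opt} and \eqref{eq:factor}, the difference $\tr_0(s,\varphi)-\tr_0(s',\varphi')$ is constant in $z$.

The Hadamard--L\'evy theorem states that a $C^1$ map between Banach spaces, whose derivative is everywhere invertible with uniformly bounded inverse, is a bijection with Lipschitz inverse (e.g., \cite{Plastock}). By \eqref{eq:inverse}, it applies to $v\mapsto\tr_0(s,\varphi'+v)-\tr_0(s,\varphi')$ on the bounded Borel functions modulo constants. Writing $\osc$ for supremum minus infimum, we obtain
\[\osc(\varphi-\varphi')\leq C\osc\big(\tr_0(s',\varphi')-\tr_0(s,\varphi')\big)\leq C|S_m(x)-S_m(x')|.\]
The last step uses Lemma \ref{lem:structure}: the $s$-derivatives are bounded, and the last coordinate only adds a constant. Hence $S_m$ determines $\varphi$ up to a constant, and so it determines the conditional law of the future increments. For $k\geq1$, the function $\tr_k$ does not involve coordinate $2^N$, and its derivatives are bounded. Therefore,
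\begin{equation}\label{eq:lip}
\sup_z|R_k^*(x,z)-R_k^*(x',z)|\leq C|S_m(x)-S_m(x')|.
\end{equation}

It remains to update the state. Let $\hat e_k:=\alpha_{m+1}\ell_{m+1}$ if $m+1\in I_k$, and $\hat e_k:=0$ otherwise. The induction that gave \eqref{eq:factor} shows that $s^k(f)$ at date $t_{m+1}$ equals $\sigma_k(s^k(f)(x),f(x,\cdot))$ evaluated at $y_{m+1}$, where $\sigma_N(s,\varphi):=s+\hat e_N$ and
\[\sigma_k((s,\dot s),\varphi):=\Big(\sigma_{k+1},\ \dot s\cdot\nabla_s\sigma_{k+1}+D\sigma_{k+1}\big[g_k'(\tr_{k+1})\big]\Big)+\hat e_k\,\mathbf e .\]
By induction, the derivative of $\sigma_k$ in its last state coordinate is $\mathbf e$. Hence $S_{m+1}$ depends only on $S_m$, on $\varphi$ modulo constants, and on $y_{m+1}$. Since $S_m$ determines $\varphi$ modulo constants, the proof is complete.
\end{proof}

\section{Details on Minimality of the State}\label{sec:min}

Assume (A) and (B). Choose a set $I\subseteq\{1,\dots,m\}$ of $d$ periods with distinct $\alpha_i$. For $R\in C^2(\R^M)$, let $\Xi(R)$ be the matrix with one row for each $i\in I$, namely
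\[\Big(\partial_iR(0),\ \big(\partial_i\partial_jR(0)\big)_{m<j\leq M_N}\Big).\]
This matrix records how past output affects the level of pay and the future incentives. The goal of this section is to prove that $\Xi(R_1^*)$ has rank $d$. From now on, constants may depend on all the data.

\subsection{The Limit of Vanishing Price}

Let $\theta=0$, so that $f_j(y)=f(y_1,\dots,y_j,0,\dots,0)$. Suppose that $z$ lies on the coordinate axis of a period $j$ with $m<j\leq M_N$. Then $\ell_j(z)=\lambda:=\varphi(z)-\varphi(0)$, and all other $\ell_i(z)$ vanish. Replacing $\varphi$ by $\varphi+\tau h$ adds $\tau(h(z)-h(0))$ to $\lambda$. It follows from \eqref{eq:restart} that
\begin{equation}\label{eq:axis}
\tr_k(s,\varphi)(z)=F_k(s,\alpha_j,\lambda),
\end{equation}
where $F_N(s,\alpha,\lambda):=w_N+s+\alpha\lambda$ and
\[F_k:=w_k+g_k(F_{k+1})+\dot s\cdot\nabla_sF_{k+1}+\big(g_k'(F_{k+1})-g_k'(\pi_{k+1})\big)\partial_\lambda F_{k+1}.\]
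Here $\pi_k(s):=F_k(s,\alpha,0)$, which does not depend on $\alpha$, and $\pi_k(0)=r_k$. The slopes $H_k(s,\alpha):=\partial_\lambda F_k(s,\alpha,0)$ satisfy $H_N=\alpha$ and
\begin{equation}\label{eq:H}
H_k=g_k'(\pi_{k+1})H_{k+1}+g_k''(\pi_{k+1})H_{k+1}^2+\dot s\cdot\nabla_sH_{k+1}.
\end{equation}
Thus $H_k(s,\cdot)$ is a polynomial of degree at most $d_k$ that vanishes at $\alpha=0$. By (A), its degree at $s=0$ is exactly $d_k$. The last coordinate of $s\in\R^{d_k}$ enters $\pi_k$ additively and does not enter $H_k$.

The next lemma shows that, to first order, the polynomial $H_k$ detects all the other coordinates, even if it is known only up to a factor.

\begin{lemma}\label{lem:poly}
Let $1\leq k\leq N$, $v\in\R^{d_k}$ and $c\in\R$. If $v\cdot\nabla_sH_k(0,\cdot)=cH_k(0,\cdot)$, then $v\in\R\mathbf e$ and $c=0$.
\end{lemma}

\begin{proof}
This is clear for $k=N$. Assume it for $k+1$, and write $v=(a,b)$ with $a,b\in\R^{d_{k+1}}$. Put
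\[H:=H_{k+1}(0,\cdot),\qquad H_a:=a\cdot\nabla_sH_{k+1}(0,\cdot),\qquad p:=a\cdot\nabla\pi_{k+1}(0),\]
and define $H_b$ in the same way as $H_a$. Let $g',g'',g'''$ be the derivatives of $g_k$ at $r_{k+1}$. By \eqref{eq:H}, the hypothesis reads
\[(g'+2g''H)H_a+H_b+p\,(g''H+g'''H^2)=cH(g'+g''H).\]
Hence $H$ divides $g'H_a+H_b$. The latter has degree at most $\deg H$, so it is a constant multiple of $H$. The inductive hypothesis gives $g'a+b\in\R\mathbf e$ and $g'H_a+H_b=0$. After dividing by $H$, we are left with
\[2g''H_a=(cg'-pg'')+(cg''-pg''')H .\]
Setting $\alpha=0$ gives $cg'=pg''$. Since $g''\neq0$, the polynomial $H_a$ is then a constant multiple of $H$. A second use of the inductive hypothesis gives $a\in\R\mathbf e$ and $cg''=pg'''$. Because $g'g'''\neq(g'')^2$, we conclude that $c=p=0$. But $p$ is now the last coordinate of $a$. Therefore $a=0$ and $b\in\R\mathbf e$.
\end{proof}

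\begin{proposition}\label{prop:zero}
Let $\theta=0$, and let $f$ be a Lipschitz $C^2$ function such that $\rho_0(f)-\sum_jy_j$ is constant. Then $\Xi(\rho_1(f))$ has rank $d$.
\end{proposition}

\begin{proof}
Put $R:=\rho_1(f)$, and let $S(x)$ consist of the first $d$ coordinates of $s^0(f)(x)$. We regard $\pi_1$, $H_1$ and $H_0$ as functions of these coordinates. For $m<j\leq M_N$, differentiate \eqref{eq:factor} and \eqref{eq:axis} in $y_j$ at $z=0$. This gives
\[H_0(S(x),\alpha_j)\,\partial_jf(x,0)=1,\qquad \partial_jR(x,0)=H_1(S(x),\alpha_j)\,\partial_jf(x,0).\]
Consequently,
\[\Big(R(x,0),\big(\partial_jR(x,0)\big)_j\Big)=\Psi(S(x)),\qquad\text{where }\Psi(s):=\Big(\pi_1(s),\Big(\frac{H_1(s,\alpha_j)}{H_0(s,\alpha_j)}\Big)_j\Big).\]
We show that $S(0)=0$, that the vectors $\partial_iS(0)$, $i\in I$, form a basis of $\R^d$, and that $\nabla\Psi(0)$ is injective. The result then follows from the chain rule.

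Let $x$ lie on the axis of a period $i\leq m$, and put $\lambda:=f(x,0)-f(0)$. Formula \eqref{eq:axis} for the recursion started at time zero gives $\rho_k(f)(x,0)=F_k(0,\alpha_i,\lambda)$. In particular, $H_0(0,\alpha_i)\partial_if(0)=1$, so $\partial_if(0)\neq0$. By \eqref{eq:state}, we have $s^k(f)(x)=\Sigma_k(\alpha_i,\lambda)$, where $\Sigma_N:=\alpha\lambda$ and
\[\Sigma_k:=\Big(\Sigma_{k+1},\ \big(g_k'(F_{k+1}(0,\alpha,\lambda))-g_k'(r_{k+1})\big)\partial_\lambda\Sigma_{k+1}\Big).\]
Hence $S(0)=0$. The vectors $G_k(\alpha):=\partial_\lambda\Sigma_k(\alpha,0)$ satisfy
\[G_N=\alpha,\qquad G_k=\big(G_{k+1},\ g_k''(r_{k+1})H_{k+1}(0,\cdot)\,G_{k+1}\big).\]
By induction, the $q$-th coordinate of $G_0$ is a polynomial of degree exactly $q$ that vanishes at zero. A nontrivial combination of the first $d$ coordinates therefore cannot vanish at the $d$ distinct positive numbers $\alpha_i$, $i\in I$. Thus the vectors $\partial_iS(0)$ form a basis.

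Now let $(a,b)\in\R^{d_1}\times\R^{d_1}$ have last coordinate zero, and suppose that it lies in the kernel of $\nabla\Psi(0)$. Use the notation of Lemma \ref{lem:poly} with $k=0$. The first component of $\Psi$ gives $p=0$. At $s=0$, we have $H_0=H(g'+g''H)$, so $H(\alpha_j)\neq0$. By \eqref{eq:H}, the derivative of $H_0/H_1$ in the direction $(a,b)$ is $g''H_a+H_b/H$. Hence the polynomial
\[g''HH_a+H_b\]
vanishes at every $\alpha_j$ with $m<j\leq M_N$, and also at zero. Its degree is at most $2^N$, so it vanishes identically by (B). If $H_a\neq0$, then $\deg H_a\geq1$, and so $\deg(HH_a)>\deg H\geq\deg H_b$. This is impossible because $g''\neq0$. Thus $H_a=H_b=0$, and Lemma \ref{lem:poly} gives $a,b\in\R\mathbf e$. Since $p=0$ and the last coordinate of $b$ is zero, we conclude that $a=b=0$.
\end{proof}

\subsection{Positive Prices}

\begin{proposition}\label{prop:rank}
The matrix $\Xi(R_1^*)$ has rank $d$ for all sufficiently small $\theta>0$. Under the analyticity assumption of Theorem \ref{thm:lower}, it has rank $d$ for all but finitely many $\theta>0$ in each bounded interval.
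\end{proposition}

\begin{proof}
Suppose that the rank is less than $d$ along a sequence $\theta\to0$, and normalize $f^\theta(0)=0$. By Lemma \ref{lem:reg} and the Arzel\`a--Ascoli theorem, a subsequence of $f^\theta$ converges in $C^2_{\rm loc}$ to a Lipschitz function $f$. Since the $f^\theta$ are uniformly Lipschitz,
\[f_j^\theta-f^\theta(y_1,\dots,y_j,0)\to0,\qquad E_jb-b(y_1,\dots,y_j,0)\to0,\]
uniformly in $y$ and in $b$ with Lipschitz constant at most one. The small expressions that make up $\rho_k(f^\theta)$ are uniformly Lipschitz, by the proof of Lemma \ref{lem:reg}. Induction on these expressions shows that $\rho_k(f^\theta)$ converges pointwise to $\rho_k(f)$, computed with $\theta=0$. The bound on $[\rho_k(f^\theta)]$ upgrades this to convergence in $C^2_{\rm loc}$. By \eqref{eq:opt}, Proposition \ref{prop:zero} applies to $f$. Thus matrices of rank less than $d$ converge to a matrix of rank $d$, which is a contradiction.

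For the second claim, it is enough to show that $\Xi(R_1^*)$ is real analytic in $\theta>0$. Indeed, $\det(\Xi\Xi^\top)$ is then analytic on $(0,\infty)$ and positive near zero. Fix $\theta_0>0$, and let $E_j$ refer to $\theta_0$ and $f:=f^{\theta_0}$. Put
\[\nu:=\tfrac12(\theta_0^{-2}-\theta^{-2}),\qquad q_j:=\sum_{l>j}\frac{y_l^2}{t_l-t_{l-1}} .\]
Passing from $(\theta_0,f)$ to $(\theta,f+v)$ adds $(M-j)\log(\theta_0/\theta)+\log E_je^{v+\nu q_j}$ to $f_j$. It replaces $E_jb$ by $E_j(be^{v+\nu q_j})/E_je^{v+\nu q_j}$.

The kernel $e^{f-f_j}$ and its first three derivatives in $y_1,\dots,y_j$ are bounded by $C\exp(C\sum_{l>j}|y_l|)$. Gaussian moment bounds then show that $b\mapsto E_j(bq_j^p)$ has norm at most $C^{p+1}p!$ on $\B$. Hence the operator $b\mapsto E_j(be^{\nu q_j})$ is analytic in $\nu$ near zero. Products and exponentials are analytic in $\B$, as are logarithms and reciprocals near $1$. By Cauchy's estimates, so is $v\mapsto g_l^{(p)}(\rho+v)-g_l^{(p)}(\rho)$ near zero, whenever $[\rho]<\infty$. By Lemma \ref{lem:structure}, the change in each $\rho_k$ is therefore an analytic $\B$-valued function of $(\theta,v)$ near $(\theta_0,0)$.

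Since $D\rho_0(f)$ is invertible on $\B/\R$, the analytic implicit function theorem gives an analytic family $v(\theta)$ such that $f+v(\theta)$ solves \eqref{eq:opt} modulo constants. By uniqueness of $Q^*$, it agrees with $f^\theta$ up to a constant. Thus $\Xi(R_1^*)$ is analytic near $\theta_0$.
\end{proof}

\section{The Cost of Limited Memory}\label{sec:memory}

First, we show that rounding the state produces a nearly optimal contract. This does not use (A) or (B). We write $\E^*$ for expectation under $Q^*$.

\begin{proof}[Proof of Theorem \ref{thm:upper}, part 3]
With the constant from \eqref{eq:lip}, define
\[\Lambda(s,z):=\inf_x\big\{R_1^*(x,z)+C|s-S_m(x)|\big\}.\]
This function is Lipschitz, and $\Lambda(S_m(x),z)=R_1^*(x,z)$. Let $p$ be the largest integer with $(2p-1)^d\leq n$. Round each coordinate of $S_m$ toward zero on the grid $\{\tan(\pi i/(2p)):|i|<p\}$, and call the result $\hat S$. Then $\xi:=\Lambda(\hat S,z)$ has memory $n$, and
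\begin{equation}\label{eq:round}
|\xi-R_1^*|\leq C\min\big\{|S_m|,\ n^{-1/d}(1+|S_m|^2)\big\}.
\end{equation}
Since $S_m$ grows at most linearly, it has all exponential moments under $P$ and $Q^*$. In particular, $\xi\in\mathcal R_1$. By Lemma \ref{lem:solve}, there is a feasible plan in which $R_1=\rho_1(Q)$ differs from $\xi$ by a constant. This payment also has memory $n$.

Let $\Delta_0:=\xi-R_1^*-\E^*[\xi-R_1^*]$. Adding the lower bounds in \eqref{eq:bregman} for $(Q,Q^*)$ and $(Q^*,Q)$ gives $\kappa_1\Ent(Q|Q^*)\leq\E^Q\Delta_0$. With $U:=2\Delta_0/\kappa_1$, the entropy inequality yields
\[2\Ent(Q|Q^*)\leq\E^QU\leq\Ent(Q|Q^*)+\log\E^*e^U .\]
Since $\E^*U=0$, we obtain $\Ent(Q|Q^*)\leq\E^*[U^2e^{|U|}]\leq Cn^{-2/d}$ from \eqref{eq:round}. Now apply \eqref{eq:loss}.
\end{proof}

For the converse, we need to know that every nearly optimal contract is close to $R_1^*$.

\begin{lemma}\label{lem:stable}
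For every $Q\in\mathcal Q_1$, the difference $\Delta:=\rho_1(Q)-R_1^*$ satisfies $\E^*\min\{\Delta^2,1\}\leq C\Ent(Q|Q^*)$.
\end{lemma}

\begin{proof}
For any $Q'\in\mathcal Q_1$, inequality \eqref{eq:bregman} gives
\[\E^{Q'}\Delta=\E^{Q'}[\rho_1(Q')-\rho_1(Q^*)]-\E^{Q'}[\rho_1(Q')-\rho_1(Q)]\leq\kappa_2\Ent(Q'|Q^*).\]
Taking $Q'$ proportional to $e^{\Delta/\kappa_2}Q^*$ shows that $\E^*e^{\Delta/\kappa_2}\leq1$. By symmetry, $\E^Qe^{-\Delta/\kappa_2}\leq1$. Put $U:=\Delta/(2\kappa_2)$ and $Y:=(dQ/dQ^*)^{1/2}$. Then
\[\E^*(e^U-Ye^{-U})^2\leq2-2\E^*Y=\E^*(Y-1)^2\leq\Ent(Q|Q^*).\]
The last step is the standard comparison of Hellinger distance with entropy. We also have the pointwise inequality
\[1-e^{-2|U|}\leq|e^U-Ye^{-U}|+|Y-1|,\]
as one sees by multiplying $e^U-Ye^{-U}$ by $e^{-|U|}\leq1$ and treating the two signs of $U$ separately. Hence $\E^*(1-e^{-2|U|})^2\leq4\Ent(Q|Q^*)$, which implies the claim.
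\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Proposition \ref{prop:rank}, it suffices to treat a price for which $\Xi(R_1^*)$ has rank $d$. On functions of the increments after $t_m$, define the pseudometric
\[\dist(U,U'):=\Big(\E^P\big[\mathbf 1_{\{|z|\leq1\}}\min\{|U-U'|^2,1\}\big]\Big)^{1/2}.\]
The rank condition implies that the functions $\partial_iR_1^*(0,\cdot)$, $i\in I$, are linearly independent on $\{|z|\leq1\}$. The first and second derivatives of $R_1^*$ are bounded. By Taylor's formula, there are a small cube $\mathcal U\subset\R^m$ around zero and a constant $c_1>0$ such that
\begin{equation}\label{eq:sep}
\dist\big(R_1^*(x,\cdot),R_1^*(x',\cdot)\big)\geq c_1|x-x'|
\end{equation}
whenever $x$ and $x'$ lie in the same slice of $\mathcal U$. Here a \emph{slice} is a $d$-dimensional cube obtained by fixing the coordinates outside $I$.

Consider a feasible plan in which $R_1=\Lambda_Z$ has memory $n$. Removing the constant $c$ in Proposition \ref{prop:feasible} preserves the memory and does not lower $J^0$. We may therefore assume that $R_1=\rho_1(Q)$. The density of $Q^*$ is bounded below by a positive constant on $\{x\in\mathcal U,\ |z|\leq1\}$. Under $P$, the future increments are independent of $\F_m$. Thus \eqref{eq:loss} and Lemma \ref{lem:stable} give
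\[V-J^0\geq c_2\,\E^P\Big[\mathbf 1_{\mathcal U}(x)\min_{l\leq n}\dist\big(\Lambda_l,R_1^*(x,\cdot)\big)^2\Big].\]
By \eqref{eq:sep}, the points of a slice at which $\dist(\Lambda_l,R_1^*(x,\cdot))\leq r$ form a set of diameter at most $2r/c_1$. Take $r=c_3n^{-1/d}$ with $c_3$ small. Then these $n$ sets cover at most half of the volume of each slice. Since the Gaussian density of $x$ is bounded below on $\mathcal U$, we obtain $V-J^0\geq cn^{-2/d}$. This proves the first statement.

For the second, Fubini's theorem shows that $R_1^*(x,\cdot)\in\Lambda(\R^{d'})$ for almost every $x$. This therefore holds for almost every $x$ in some slice. The $L^2$ distance dominates $\dist$, so by \eqref{eq:sep} the corresponding functions $R_1^*(x,\cdot)$ form a subset of $L^2$ of Hausdorff dimension at least $d$. A locally Lipschitz image of $\R^{d'}$ has Hausdorff dimension at most $d'$. Hence $d'\geq d$.
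\end{proof}

\begin{remark}\label{rem:merge}
Only the managers who are not risk-neutral contribute to the exponent. If $g_k(r)=r$ for some $k\geq1$, then \eqref{eq:rho} becomes $\rho_k=w_k+e_k+\rho_{k+1}$. This is the recursion for a single player with periods $I_k\cup I_{k+1}$ and reservation utility $w_k+w_{k+1}$. Merging such players changes neither $\rho_1$ nor $\rho_0$. If $N'$ agents remain and the merged hierarchy satisfies the hypotheses, then the statements about $R_1^*$ and $V_{m,n}$ hold with $d=2^{N'}-1$. When all managers are risk-neutral, $N'=1$, and we obtain a one-dimensional state as in \cite{MY}.
\end{remark}

\section{Example: Discounted Effort Costs}\label{sec:ex}

Let $w_k=0$ for all $k$, and let effort costs be discounted by period, so that $\alpha_j=\beta^j$ with $0<\beta<1$. Suppose that Player $N$ works for $M_N=2^{N+1}$ periods, and take the review date $m=2^N$. The managers may work for any number of further periods. Finally, let
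\[g_k(r)=r+\eta\big(\sqrt{1+r^2}-1\big),\qquad 0\leq k<N,\]
which is increasing and strictly convex for $0<\eta<1$.

\begin{corollary}
For every $N$, every sufficiently small $\eta>0$, and every price $\theta>0$ outside a discrete set, there are constants $c,C>0$ such that
\[c\,n^{-2/(2^N-1)}\leq V-V_{m,n}\leq C\,n^{-2/(2^N-1)}\qquad\text{for all }n\geq1 .\]
If the managers instead have $g_k(r)=r$ for $1\leq k<N$, then $V-V_{m,n}\leq Cn^{-2}$.
\end{corollary}

\begin{proof}
We have $\varepsilon=O(\eta)$ and $r_k=0$. At zero, $g_k'=1$, $g_k''=\eta$ and $g_k'''=0$, so (A) holds. The $\alpha_j$ are distinct, so (B) holds. The function $g_k'$ is bounded and holomorphic on $\{|\operatorname{Im}r|<1/2\}$. Apply Theorems \ref{thm:upper} and \ref{thm:lower}, and Remark \ref{rem:merge}.
\end{proof}

For $N=2$, formula \eqref{eq:state} gives the three state variables explicitly:
\[S_m=\sum_{j\leq m}\alpha_j\Big(\ell_j,\ (E_j-E_{j-1})g_1'(R_2^*),\ (E_j-E_{j-1})g_0'(R_1^*)\Big).\]
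The first is the pay that the worker has accumulated. The second is what the manager has accumulated for bearing the effect of output on his marginal cost of paying the worker. The third is the principal's shadow price of the worker's accumulated pay, which she must track because the manager could secretly change it. A further tier attaches a shadow price to each of these three quantities and adds one account of its own. This gives the sequence $1,3,7,15,\dots$, and Theorem \ref{thm:lower} shows that, under its hypotheses, no Lipschitz description with fewer variables exists.

\end{document}
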